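# A short proof of the tight two-level convergence bounds for linear Parareal and MGRIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear problems with time-independent propagators, the worst-case convergence of Parareal and two-level multigrid reduction in time (MGRIT) is governed by a temporal approximation property. The bounds are due to Southworth (2019), and were extended to a single iteration on all time points by Southworth, Mitchell, Hessenthaler and Danieli (2020). The existing proofs rely on pseudoinverses and on eigenvalue asymptotics for block Toeplitz matrices. This paper derives both results from one elementary lemma, whose upper bound is Parseval's identity and whose lower bound is the substitution of one Fourier mode. We assume that the coarse propagator $\Psi$ is stable and, for FCF-relaxation, that the fine propagator $\Phi$ is invertible. As in the original statement, the theorem on later iterations also assumes that $\Phi^k-\Psi$ is invertible, where $k$ is the coarsening factor. Its upper bound is strict if $\Psi$ is invertible, and can be attained otherwise. All constants are explicit.

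## 1 Background

Parareal [6] and MGRIT [4] solve for all time steps of an evolution problem at once, by combining parallel fine time steps with a sequential coarse correction. Convergence bounds in terms of eigenvalues were given in [5, 3], and a local Fourier analysis for unitarily diagonalizable propagators in [2]. Southworth [7] removed the need for diagonalizability by introducing the temporal approximation property (TAP).

Southworth, Mitchell, Hessenthaler and Danieli [8] state two general theorems of this kind. Their Theorem 1, condensed from [7], identifies the TAP constant with the worst-case convergence factor of an iteration after the first, up to a factor $1+O(1/\sqrt{N_c})$, where $N_c$ is the number of coarse time points. Their Theorem 2 bounds from below the norm of a single iteration on all time points. Its proof constructs a pseudoinverse of the residual propagator, compares it with a Hermitian block Toeplitz matrix, and quotes asymptotic results on the extreme eigenvalues of such matrices.

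Section 2 proves both theorems from the definition of the algorithm, quoting nothing beyond Parseval's identity. The idea is to prescribe the *solution* of the coarse problem and read off the right-hand side. The coarse matrix is bidiagonal, so a Fourier mode then produces exactly one boundary term, and there is no remainder to estimate. Section 3, which the main proofs do not need, sharpens the rate, recovers the diagonalizable case [8, Corollary 3], and determines when the upper bound is strict.

The ingredients have a history. The quotient in Section 2.2 appears, without the weight, in [8, Section 2.2]. Bounding a Toeplitz matrix by its symbol goes back to Toeplitz, and testing with a truncated Fourier mode is standard. For smooth scalar symbols, Böttcher and Grudsky [1] proved that the norms of the $n\times n$ sections converge at the rate $O(1/n^2)$; see Tu, Boczar and Recht [9] for explicit constants. That argument prescribes the input vector, and must estimate a kernel integral and a Hankel remainder. Our contribution is the short route to the theorems of [7, 8].

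## 2 Two-level convergence

### 2.1 A linear algebra framework

Let $\Phi,\Psi\in\mathbb C^{d\times d}$ be the fine and coarse propagators, let $k\ge2$ be the coarsening factor, and put
$$
D:=\Phi^k-\Psi .
$$
The two relaxation schemes are treated together by setting
$$
(\nu,V):=(1,I)\ \text{ for F-relaxation},\qquad (\nu,V):=(2,\Phi^k)\ \text{ for FCF-relaxation}.
$$

**Standing assumptions.** We assume that $\|\Psi^p\|<1$ for some $p$, and that $V$ is invertible. The second assumption is void for F-relaxation. For FCF-relaxation it is implicit in [8], where the TAP contains $\Phi^{-k}$. Norms are $\ell^2$-norms unless marked otherwise, and a $d\times d$ matrix acts on a sequence of vectors term by term.

The time points are $0,1,\dots,(N_c-1)k$. Multiples of $k$ are C-points, and the others are F-points. We solve $A\mathbf u=\mathbf b$, where $(A\mathbf u)_\ell=\mathbf u_\ell-\Phi\mathbf u_{\ell-1}$ and entries with negative index are zero. On the coarse grid, let $S$ be the shift, $(S\mathbf g)_j=\mathbf g_{j-1}$, and let $B:=I-S\Psi$ be the coarse matrix. Let $J$ extend a coarse vector by zero to the F-points.

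Adding $\mathbf c$ to $\mathbf u_\ell$ subtracts $\mathbf c$ from the residual $\mathbf r=\mathbf b-A\mathbf u$ at point $\ell$, and adds $\Phi\mathbf c$ at point $\ell+1$. F-relaxation clears the residual at the F-points from left to right. It therefore turns $\mathbf r$ into $JR\mathbf r$, where
$$
(R\mathbf r)_j:=\sum_{\ell=0}^{k-1}\Phi^\ell\mathbf r_{jk-\ell},\qquad RJ=I .
$$
Now suppose the residual is $J\mathbf g$. Adding a coarse vector $\mathbf c$ at the C-points and F-relaxing replaces $\mathbf g$ by $\mathbf g-\mathbf c+S\Phi^k\mathbf c$. C-relaxation is the choice $\mathbf c=\mathbf g$, which gives $S\Phi^k\mathbf g$. Coarse-grid correction is the choice $\mathbf c=B^{-1}\mathbf g$, which gives $SDB^{-1}\mathbf g$.

One iteration consists of F- or FCF-relaxation, coarse-grid correction, and a closing F-relaxation. Since $S$ commutes with $B$, $D$ and $V$, the residual propagator is
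$$
\mathcal R=J\widetilde{\mathcal R}R,\qquad \widetilde{\mathcal R}:=S^\nu DB^{-1}V, \tag{1}
$$
in agreement with [7, 8]. The error propagator is $\mathcal E=A^{-1}\mathcal RA$, so bounds on the residual are also bounds on the error in the $A^*A$-norm.

### 2.2 A variational form for the norm

Let $W\in\mathbb C^{d\times d}$ be an invertible weight, and let $B_n$ be the matrix $B$ on $n\ge1$ coarse points. Define $\sigma_n(W):=\|DB_n^{-1}W\|$. Substituting $\mathbf y=B_n^{-1}W\mathbf f$ shows that $\sigma_n=\sigma_n(W)$ is the least constant such that
$$
\sum_{j=1}^n\|D\mathbf y_j\|^2\le\sigma_n^2\sum_{j=1}^n\|W^{-1}(\mathbf y_j-\Psi\mathbf y_{j-1})\|^2 \tag{2}
$$
for all $\mathbf y_1,\dots,\mathbf y_n\in\mathbb C^d$, with $\mathbf y_0=\mathbf 0$.

Let $\Pi_m$ set the first $m$ entries of a coarse vector to zero. The $(j,l)$ block of $S^\nu DB^{-1}W$ is $D\Psi^{j-l-\nu}W$ if $j\ge l+\nu$, and is zero otherwise. Hence $S^\nu DB^{-1}W\Pi_m$ is the matrix $DB_n^{-1}W$ bordered by zeros, with $n=N_c-\nu-m$. Whenever $n\ge1$, this gives
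$$
\|S^\nu DB^{-1}W\Pi_m\|=\sigma_{N_c-\nu-m}(W). \tag{3}
$$

### 2.3 Convergence and the temporal approximation property

**Definition 1 (Weighted TAP).** Let $\varphi(W)$ be the least constant such that
$$
\|D\mathbf v\|\le\varphi(W)\,\|W^{-1}(I-z\Psi)\mathbf v\|\qquad\text{for all }\mathbf v\in\mathbb C^d,\ |z|=1. \tag{4}
$$
Also put $\kappa(W):=\max_{|z|=1}\|W^{-1}(I-z\Psi)^{-1}W\|$.

Both constants are finite because $\Psi$ is stable, and neither depends on $N_c$. The best F-TAP and FCF-TAP constants of [7, 8] are $\varphi_F=\varphi(I)$ and $\varphi_{FCF}=\varphi(\Phi^k)$, that is, $\varphi(V)$ in both cases. We omit the argument $W$ when it is fixed.

**Lemma 1.** *Let $W$ be invertible and $n\ge1$.*

*(a) $\sigma_n\le\varphi$.*

*(b) For all $\mathbf v$ and all $|z|=1$,*
$$
\|D\mathbf v\|^2\le\sigma_n^2\Big(\|W^{-1}(I-z\Psi)\mathbf v\|^2+\tfrac1n\|W^{-1}\mathbf v\|^2\Big). \tag{5}
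$$
*In particular, $\varphi\le\sigma_n\sqrt{1+\kappa^2/n}$.*

*(c) If $\Psi$ is invertible and $D\ne0$, then $\sigma_n<\sigma_{n+1}$, and hence $\sigma_n<\varphi$.*

*Proof.* (a) Continue $\mathbf y_1,\dots,\mathbf y_n$ by $\mathbf y_j=\Psi\mathbf y_{j-1}$ for $j>n$. The sequence decays geometrically, and $\mathbf y(z):=\sum_{j\ge1}\mathbf y_jz^j$ satisfies
$$
(I-z\Psi)\mathbf y(z)=\sum_{j=1}^n(\mathbf y_j-\Psi\mathbf y_{j-1})z^j .
$$
Put $\mathbf v=\mathbf y(z)$ in (4), square, and average over $|z|=1$. By Parseval's identity, the result is (2) with constant $\varphi$ and with the left-hand sum extended to all $j\ge1$.

(b) Put $\mathbf y_j=z^{-j}\mathbf v$ in (2), for $1\le j\le n$. This gives
$$
n\|D\mathbf v\|^2\le\sigma_n^2\Big(\|W^{-1}\mathbf v\|^2+(n-1)\|W^{-1}(I-z\Psi)\mathbf v\|^2\Big),
$$
which implies (5). The second claim follows from $\|W^{-1}\mathbf v\|\le\kappa\|W^{-1}(I-z\Psi)\mathbf v\|$.

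(c) Take a nonzero sequence with equality in (2), and let $\mathbf y_m$ be its first nonzero term. Both sides are positive because $D\neq0$. Replace $\mathbf y_{m-1}=\mathbf 0$ by $t\Psi^{-1}\mathbf y_m$, and use $\mathbf y_0,\dots,\mathbf y_n$ as a test sequence of length $n+1$. The left-hand sum does not decrease. The right-hand sum changes by
$$
t^2\|W^{-1}\Psi^{-1}\mathbf y_m\|^2-(2t-t^2)\|W^{-1}\mathbf y_m\|^2,
$$
which is negative for small $t>0$. Thus $\sigma_{n+1}>\sigma_n$. ∎

Part (c) is a variational form of the familiar fact that an eigenvector of an unreduced tridiagonal matrix has a nonzero first entry.

Let $\mathbf r_i$ now denote the space-time residual after $i$ iterations. The *worst-case convergence factor* $\rho_i$ is the maximum of $\|\mathbf r_{i+1}\|/\|\mathbf r_i\|$ over all initial guesses with $\mathbf r_i\ne\mathbf 0$.

**Theorem 1 (Iterations after the first).** *In addition to the standing assumptions, suppose that $D$ is invertible. Let $i\ge1$ and $n:=N_c-\nu(i+1)\ge1$. Then $\rho_i=\sigma_n(V)$, and*
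$$
\frac{\varphi(V)}{\sqrt{1+\kappa(V)^2/n}}\le\rho_i\le\varphi(V).
$$
*The upper bound is strict if $\Psi$ is invertible.*

*Proof.* By (1), $\mathbf r_i=J\widetilde{\mathcal R}^iR\mathbf r_0$, where $\mathbf r_0$ is arbitrary, $R$ is onto, and $J$ is an isometry. The matrix $DB^{-1}V$ is invertible and commutes with $S$. So $\widetilde{\mathcal R}^i$ has the same range as $S^{\nu i}$, namely the range of $\Pi_{\nu i}$. By (3), $\rho_i=\|\widetilde{\mathcal R}\Pi_{\nu i}\|=\sigma_n(V)$. Now apply Lemma 1. ∎

For each fixed $i$, this is [8, Theorem 1], with $O(1/N_c)$ in place of $O(1/\sqrt{N_c})$. The lower bound cannot be uniform in $i$, since $\mathbf r_{i+1}=\mathbf 0$ once $n\le0$. For real $\Phi$ and $\Psi$, the worst case is attained by a real residual, because a real matrix has the same norm over $\mathbb R$ and $\mathbb C$.

**Remark 1 (Strictness).** Invertibility of $\Psi$ is a standing assumption in [7, Section 2.1]. It is not repeated in [8, Theorem 1], although the inequality there is strict. Without some such assumption the strict inequality is false: for $\Psi=0$ we have $\rho_i=\|DV\|=\varphi(V)$. Proposition 2 gives the exact condition.

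### 2.4 A single iteration on all points

The first iteration also acts on the residual at the F-points. This only changes the weight. Define
$$
\mathcal W:=\Big(\sum_{\ell=(\nu-1)k}^{\nu k-1}\Phi^\ell(\Phi^\ell)^*\Big)^{1/2},
$$
which is the matrix $\mathcal W_F$ or $\mathcal W_{FCF}$ of [8]. It is invertible because $\mathcal W^2\succeq VV^*$.

**Theorem 2 (A single iteration).** *Under the standing assumptions, let $n:=N_c-\nu-1\ge1$. Then*
$$
\frac{\varphi(\mathcal W)}{\sqrt{1+\kappa(\mathcal W)^2/n}}\le\sigma_n(\mathcal W)\le\|\mathcal R\|\le\varphi(\mathcal W). \tag{6}
$$
*Moreover, $\|\mathcal R\|\ge\widehat\varphi$, where $\widehat\varphi$ is the least constant such that, for all $\mathbf v$,*
$$
\|D\mathbf v\|\le\widehat\varphi\,\Big[\min_{|z|=1}\|\mathcal W^{-1}(I-z\Psi)\mathbf v\|+\frac{\|\mathcal W^{-1}\mathbf v\|}{\sqrt n}\Big]. \tag{7}
$$

*Proof.* Put $K:=S^\nu DB^{-1}$. By (1), $\|\mathcal R\|^2=\|K(VR)(VR)^*K^*\|$. The block rows of $R$ have disjoint supports, so
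$$
(VR)(VR)^*=\operatorname{diag}(VV^*,\mathcal W^2,\dots,\mathcal W^2).
$$
The first block lies between $0$ and $\mathcal W^2$. Replacing it by each of these in turn, and using (3), gives
$$
\sigma_n(\mathcal W)=\|K\mathcal W\Pi_1\|\le\|\mathcal R\|\le\|K\mathcal W\|=\sigma_{n+1}(\mathcal W).
$$
Lemma 1(a) and (b) now give (6). Taking square roots in (5) shows that (7) holds with the constant $\sigma_n(\mathcal W)$, so $\widehat\varphi\le\sigma_n(\mathcal W)\le\|\mathcal R\|$. ∎

The last assertion is [8, Theorem 2], with its $O(1/\sqrt{N_c})$ term made explicit. The upper bound in (6) is a converse, which [8] obtains for simultaneously diagonalizable propagators. Here neither $D$ nor $\Psi$ has to be invertible.

The proof in [8] uses a modified grid with F-points before the first C-point. On that grid the first diagonal block above becomes $\mathcal W^2$, and our argument is unchanged.

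## 3 Sharpness of the bounds

### 3.1 The rate, and the diagonalizable case

Tapering the Fourier mode with a sine removes the boundary term in (5).

**Proposition 1.** *Let $W$ be invertible, $n\ge1$ and $\theta:=\pi/(n+1)$. For all $\mathbf v$ and all $|z|=1$,*
$$
\|D\mathbf v\|^2\le\sigma_n^2\Big(\|W^{-1}(I-z\Psi)\mathbf v\|^2+\theta^2\|W^{-1}\mathbf v\|\,\|W^{-1}\Psi\mathbf v\|\Big). \tag{8}
$$
*In particular, $\varphi\le\sigma_n\sqrt{1+\theta^2\kappa(\kappa+1)}$.*

The proofs for this section are in the appendix. By Proposition 1, the upper and lower bounds in Theorem 1 (for fixed $i$) and in (6) can be brought within a factor $1+O(1/N_c^2)$ of each other. The scalar bounds in [8, Theorem 3] show that this exponent cannot be improved in general.

We also recover [8, Corollary 3]. Let $\widetilde U$ be the block diagonal matrix with blocks $U$.

**Corollary 1.** *Suppose that $U^{-1}\Phi U=\operatorname{diag}(\lambda_q)$ and $U^{-1}\Psi U=\operatorname{diag}(\mu_q)$, with all $|\mu_q|<1$, and that $N_c\ge\nu+2$. Here $\Phi$ may be singular. Put*
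$$
w_q:=|\lambda_q|^{(\nu-1)k}\Big(\sum_{\ell=0}^{k-1}|\lambda_q|^{2\ell}\Big)^{1/2}.
$$
*Then there are numbers $0\le\varepsilon_q\le\pi/(N_c-\nu)$ such that*
$$
\|\mathcal R\|_{(\widetilde U\widetilde U^*)^{-1}}=\|\mathcal E\|_{(\widetilde U\widetilde U^*)^{-1}}=\max_q\frac{w_q\,|\mu_q-\lambda_q^k|}{1-|\mu_q|+\varepsilon_q}.
$$

### 3.2 The invertibility assumptions

Write $G(z):=D(I-z\Psi)^{-1}W$, so that $\varphi=\max_{|z|=1}\|G(z)\|$.

**Proposition 2.** *Let $W$ be invertible. Then $\sigma_n<\varphi$ for every $n$ if and only if $\|G(z)\|$ is not constant on $|z|=1$.*

**Remark 2 (Singular $D$).** It is suggested in [7, Section 2.1] that invertibility of $D$ is unnecessary. This is true for the norm of the coarse-space propagator: (3) gives $\|\widetilde{\mathcal R}\|=\sigma_{N_c-\nu}(V)$ for every $D$, so Lemma 1 applies. The upper bound on $\rho_i$ also survives, since $\rho_i\le\|\widetilde{\mathcal R}\|$.

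The lower bound on $\rho_i$ does not survive. Take $\Phi=\frac12I+E$ with $E^2=0\ne E$, and $\Psi=2^{-k}I$. Then $D=k2^{1-k}E$, so $\varphi(V)>0$. But $\widetilde{\mathcal R}^2=0$, and the method terminates after two iterations.

## 4 Conclusion

For time-independent propagators with $\Psi$ stable, and $\Phi$ invertible in the FCF case, the TAP bounds of [7, 8] reduce to a comparison of (2) with (4). Averaging (4) over the unit circle gives (2). Testing (2) with a Fourier mode gives (4), up to one boundary term. The choice of relaxation, and the difference between the first and later iterations, enter only through the weight $W$ and the length $n$. The argument uses time-independence in both directions, and does not address time-dependent propagators or multilevel cycles.

## 5 Appendix: Proofs

*Proof of Proposition 1.* Put
$$
\mathbf a:=W^{-1}\mathbf v,\qquad \mathbf c:=zW^{-1}\Psi\mathbf v,\qquad s_j:=\sin j\theta,\qquad \Sigma:=\sum_{j=1}^ns_j^2 .
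$$
Since $s_0=s_{n+1}=0$ and $s_{j-1}+s_{j+1}=2s_j\cos\theta$, we have $\sum_{j=1}^{n+1}s_js_{j-1}=\Sigma\cos\theta$. Insert $\mathbf y_j=s_jz^{-j}\mathbf v$ in (2). The left-hand sum is $\Sigma\|D\mathbf v\|^2$, and the right-hand sum is at most
$$
\sum_{j=1}^{n+1}\|s_j\mathbf a-s_{j-1}\mathbf c\|^2=\Sigma\Big(\|\mathbf a-\mathbf c\|^2+2(1-\cos\theta)\operatorname{Re}\langle\mathbf a,\mathbf c\rangle\Big).
$$
As $0\le2(1-\cos\theta)\le\theta^2$, this proves (8). The second claim follows from $\|\mathbf a\|\le\kappa\|\mathbf a-\mathbf c\|$ and $\|\mathbf c\|\le(\kappa+1)\|\mathbf a-\mathbf c\|$. ∎

*Proof of Corollary 1.* The norm in the statement is $\mathbf x\mapsto\|\widetilde U^{-1}\mathbf x\|$. In the eigenvector basis, $\mathcal R$ and $\mathcal E$ are orthogonal direct sums of scalar problems. So we may take $d=1$ and drop the index $q$. If $wD=0$, both propagators vanish.

Otherwise $\mathcal W=w$ and $\varphi(w)=w|D|/(1-|\mu|)$. Apply (8) with $\mathbf v=1$, $z\mu=|\mu|$ and $n=N_c-\nu-1$. Together with (6), this gives
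$$
\frac{w|D|}{\sqrt{(1-|\mu|)^2+\theta^2|\mu|}}\le\|\mathcal R\|\le\frac{w|D|}{1-|\mu|},\qquad\theta=\frac{\pi}{N_c-\nu}.
$$
The square root is at most $1-|\mu|+\theta$, which proves the formula for $\mathcal R$.

For the error, let $A_\Delta:=I-\lambda^kS$, and define $P$ by $(P\mathbf g)_{jk+\ell}:=\lambda^\ell\mathbf g_j$ for $0\le\ell<k$, as far as the grid extends. Direct substitution gives $RA=A_\Delta J^*$ and $AP=JA_\Delta$. The matrices $A_\Delta$ and $\widetilde{\mathcal R}$ are polynomials in $S$, so they commute, and $\mathcal E=A^{-1}\mathcal RA=P\widetilde{\mathcal R}J^*$. Therefore
$$
\|\mathcal E\|=\|(P^*P)^{1/2}\widetilde{\mathcal R}\|,\qquad\|\mathcal R\|=\|\widetilde{\mathcal R}(RR^*)^{1/2}\|.
$$
With $\gamma:=\sum_{\ell=0}^{k-1}|\lambda|^{2\ell}$, we have $P^*P=\operatorname{diag}(\gamma,\dots,\gamma,1)$ and $RR^*=\operatorname{diag}(1,\gamma,\dots,\gamma)$. Since $\widetilde{\mathcal R}$ is Toeplitz, the two matrices whose norms are displayed are reflections of each other in the antidiagonal. Their norms are thus equal. ∎

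*Proof of Proposition 2.* Suppose $\sigma_n=\varphi$, and take a nonzero sequence with equality in (2). With $\mathbf y(z)$ as in the proof of Lemma 1(a), the function $\mathbf f(z):=W^{-1}(I-z\Psi)\mathbf y(z)$ is a nonzero polynomial, and $D\mathbf y(z)=G(z)\mathbf f(z)$. By Parseval's identity, the mean of $\|G\mathbf f\|^2$ over the circle is at least the mean of $\varphi^2\|\mathbf f\|^2$. Hence the continuous nonnegative function $(\varphi^2-\|G\|^2)\|\mathbf f\|^2$ vanishes on the circle. As $\mathbf f$ has finitely many zeros, $\|G\|\equiv\varphi$ there.

Conversely, suppose $\|G\|\equiv\varphi$ on the circle. Then
$$
Q(z):=\varphi^2(I-z^{-1}\Psi^*)(WW^*)^{-1}(I-z\Psi)-D^*D
$$
is singular at every point of the circle, so $\det Q$ is the zero rational function. Choose a nonzero null vector of $Q$ over $\mathbb C(z)$. After clearing denominators and multiplying by $z$, it has the form $\mathbf y(z)=\sum_{j=1}^{n-1}\mathbf y_jz^j$ for some $n$. On the circle, $\|D\mathbf y(z)\|=\varphi\|W^{-1}(I-z\Psi)\mathbf y(z)\|$. By Parseval's identity, the sequence $\mathbf y_1,\dots,\mathbf y_{n-1},\mathbf 0$ gives equality in (2) with constant $\varphi$. Thus $\sigma_n=\varphi$. ∎

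## References

1. A. Böttcher and S. M. Grudsky. *Toeplitz Matrices, Asymptotic Linear Algebra, and Functional Analysis.* Birkhäuser, 2000.
2. H. De Sterck, S. Friedhoff, O. A. Krzysik, and S. P. MacLachlan. Multigrid reduction-in-time convergence for advection problems: A Fourier analysis perspective. arXiv:2208.01526.
3. V. A. Dobrev, Tz. Kolev, N. A. Petersson, and J. B. Schroder. Two-level convergence theory for multigrid reduction in time (MGRIT). *SIAM J. Sci. Comput.*, 39:S501–S527, 2017.
4. R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan, and J. B. Schroder. Parallel time integration with multigrid. *SIAM J. Sci. Comput.*, 36:C635–C661, 2014.
5. M. J. Gander and S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM J. Sci. Comput.*, 29:556–578, 2007.
6. J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris Sér. I Math.*, 332:661–668, 2001.
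7. B. S. Southworth. Necessary conditions and tight two-level convergence bounds for Parareal and multigrid reduction in time. *SIAM J. Matrix Anal. Appl.*, 40:564–608, 2019. Section numbers refer to arXiv:1810.07292.
8. B. S. Southworth, W. Mitchell, A. Hessenthaler, and F. Danieli. Tight two-level convergence of linear Parareal and MGRIT: Extensions and implications in practice. arXiv:2010.11879, 2020.
9. S. Tu, R. Boczar, and B. Recht. On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation. arXiv:1709.10203, 2017.
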